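\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{dfn}[lem]{Definition}

\newcommand{\dft}[1]{\textbf{\textit{#1}}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\title{Buffer Space against Locally Bursty Adversaries:\\ From Information Gathering to Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the buffer space needed to forward packets injected by a locally bursty adversary with rate $\rho$, global burst $\sigma$ and local burst $B\ge1$, in a unit capacity network with $n$ buffers. For single-destination trees and $\rho\le1$, Rosenbaum (DISC 2022) gave an upper bound of $O(B\log n+\sigma)$ for the Odd-Even Downhill (OED) protocol. He also gave a lower bound of $\Omega(B\log_B n+\sigma)$ at rate $1$. We show that on these networks OED never stores more than $\sigma+1+(B+3)H_n$ packets in a buffer, where $H_n$ is the harmonic number. At rate $1$, every online protocol needs $\sigma+B(\ln n-\ln\ln n-1)$ space on some such tree.

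We then remove all restrictions on the topology and the destinations. Suppose that at most $d\le n$ distinct routes start at any one buffer. For every fixed $\rho<1$ such that $1/\rho$ is not an integer, with $k=\lfloor1/\rho\rfloor$, buffers of size
\[
O\big((B+\log n)\,d\,(n/d)^{1/k}+\sigma\big)
\]
suffice on every network. On some networks $\Omega(B\,d\,(n/d)^{1/k}+\sigma)$ is necessary, even offline, so the bounds match when $B\ge\log n$. At rate $\rho\le1/(2\lceil\log_2n\rceil)$, space $O(dB\log n+\sigma)$ suffices on every network. These upper bounds are attained for all time by a centralized deterministic online protocol. A randomized protocol without control messages attains them against oblivious adversaries, with high probability, for polynomially many rounds.
\end{abstract}

\section{Introduction}

A packet that cannot cross its next link has to be stored somewhere. The amount of storage a network needs therefore depends on its traffic, and also on the \emph{forwarding protocol} that decides when each packet advances. In this paper the routes are given, and we ask how small the buffers can be if no packet may be dropped.

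We work in adversarial queueing theory (AQT), due to Borodin et al.~\cite{BKRSW}. A $(\rho,\sigma)$-bounded adversary may inject, in any $t$ consecutive rounds, at most $\rho t+\sigma$ packets that use a given edge. Buffer space against such adversaries is well understood on \emph{information gathering networks}, that is, trees in which every packet travels to the root. With $n$ buffers and $\rho\le1$, a centralized protocol needs only $O(1+\sigma)$ space~\cite{MP}. Local protocols need $\Theta(\log n+\sigma)$, which is attained by the Odd-Even Downhill (OED) protocol of Dobrev et al.~\cite{DLNO} and Patt-Shamir and Rosenbaum~\cite{PR}.

With several destinations, space can be traded for bandwidth. Miller, Patt-Shamir and Rosenbaum~\cite{MPR} showed that on a path, a centralized protocol uses at most $kn^{1/k}+\sigma+1$ space if $\rho\le1/k$. They also showed that $\Omega(n^{1/k})$ is necessary for fixed $\rho>1/(k+1)$, and they left open decentralized protocols and general topologies. For general networks and fixed $\rho<1$, random initial delays give polynomial bounds, which are at least linear in the route length~\cite{AAFLLK,AFGZ}.

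Rosenbaum~\cite{R} introduced the \emph{locally bursty adversary} (LBA), which has an additional burst allowance of $B$ at each source. Such adversaries arise whenever flows are cut into packets or packets are bundled. They are in general only $(\rho,\sigma+Bn)$-bounded, so the results above give no bound below $Bn$. The main theorem of~\cite{R} states that OED nevertheless uses $O(B\log n+\sigma)$ space on information gathering networks. It is accompanied by a lower bound of $\Omega(B\log_Bn+\sigma)$. To our knowledge these are the best bounds available for LBAs. They differ by a factor of up to $\log B$, and they do not cover any other class of networks.

\subsection{Our Contributions}

All edges have unit capacity, and in this summary $B\ge1$ unless stated otherwise.

We first sharpen the main theorem of~\cite{R}. On any information gathering network with $\rho\le1$, the load under OED is at most
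\[
\sigma+1+(B+3)H_n,\qquad H_n=1+\tfrac12+\dots+\tfrac1n .
\]
Theorem~\ref{thm:oed} gives a finer bound when the allowances differ between buffers. At rate $1$, every online protocol, even a centralized randomized one, needs $\sigma+\frac B2\log_2n$ space on a path and $\sigma+B(\ln n-\ln\ln n-1)$ on a star (Theorem~\ref{thm:gather-lb}). This closes the gap of $\log B$. It also shows that the worst case over these networks is $\sigma+(1+o(1))B\ln n$ as $B,n\to\infty$.

Our main result treats \emph{arbitrary} networks, routes and destinations. It involves one further parameter, the \dft{fan-out} $d\le n$, which bounds the number of distinct routes that start at a single buffer. For fixed $\eps>0$, any integer $1\le k\le\lceil\log_2n\rceil$ and any rate $\rho\le(1-\eps)/k$, Theorem~\ref{thm:general} achieves buffer space
\[
O\big((kB+\log n)\,d\,(n/d)^{1/k}+\sigma\big).
\]
The protocol has two forms. One is deterministic and centralized, and its guarantee holds forever. The other is randomized and sends no control messages. Its guarantee holds against oblivious adversaries, with high probability, for polynomially many rounds.

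Theorem~\ref{thm:general-lb} gives a lower bound that holds even offline. Fix a rate with $1/(k+1)<\rho<1/k$. For $B\ge\log n$ and large $n$, the two theorems determine the worst-case space requirement over all networks:
\[
\Theta\big(B\,d\,(n/d)^{1/k}+\sigma\big).
\]
For smaller $B$ they determine it within a factor of $O(\log n)$.

\subsection{Discussion of Our Results}

Taking $k=\lceil\log_2n\rceil$ shows that, at constant fan-out, the bound $O(B\log n+\sigma)$ of~\cite{R} is achievable on \emph{every} network once $\rho\le1/(2\lceil\log_2n\rceil)$. Such a restriction on the rate is unavoidable: the bound can hold on all networks only if $\rho=O(\log\log n/\log n)$. Even a tree with two destinations can require $\Omega(Bn)$ space at any fixed rate above $2/3$ (Corollary~\ref{cor:lb}). On the same tree, $\sigma+3$ space suffices against $(1,\sigma)$-bounded adversaries~\cite{MPR}.

Theorem~\ref{thm:general} also applies to the classical model, which is the case $B=0$. There it needs no bound on the fan-out and gives $O(n^{1/k}\log n+\sigma)$ space at rate $(1-\eps)/k$. Up to the logarithm and the slack $\eps$, this extends the $n^{1/k}$ tradeoff of~\cite{MPR} to all topologies and, using randomness, to decentralized protocols.

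Several of our tools come from earlier work. The analysis of OED builds on the plateau method of~\cite{PR,R}. Harmonic averaging, and adversaries that concentrate on a shrinking set, are standard in cup games and switch scheduling~\cite{DS,ABFGGP,BFLN}. Our lower bound for paths is the nested interval construction of~\cite{R} with different parameters. Random delays and frames go back to Leighton, Maggs and Rao~\cite{LMR}. For $k=1$ and $B=0$ our general protocol is essentially the random delay method of~\cite{AAFLLK}, whose centralized derandomization is noted in~\cite{AFGZ}. The use of $k$ scales, and of a moving bottleneck in the lower bound, follows~\cite{MPR}. The new features of our protocol are that a packet takes its longer delays at random \emph{places} on its route, and that its first delay depends on how busy its route has recently been.

Some questions remain open. Our general bounds do not match when $1/\rho$ is an integer, and they differ by a factor of up to $O(\log n)$ when $B<\log n$. Unlike OED, the general protocol must know the parameters of the network and the adversary. We do not know whether its bound can be attained by a protocol that is both deterministic and local.

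\section{Model and Preliminaries}

A network is a directed graph $G=(V,E)$ with $n=\abs E$ edges. Each edge has a buffer for the packets waiting to cross it, and we identify the edge with its buffer. A packet has a \dft{route}, which is a directed path with no repeated edge. The first edge of the route is the packet's \dft{source}.

The network starts empty and runs in synchronous rounds $1,2,\dots$. In each round, new packets are first injected into their sources. Then each buffer may forward one packet, which enters the next buffer on its route or is delivered. The \dft{load} $L^t(e)$ is the number of packets in $e$ between these two steps of round $t$. It includes packets still waiting at their source. The \dft{buffer space} of an execution is $\sup_{t,e}L^t(e)$. A protocol is \dft{online} if it does not use future injections.

For $S\subseteq E$ and an interval $T$ of rounds, let $N_S^T(e)$ count the packets injected during $T$ that have their source in $S$ and have $e$ on their route.

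\begin{dfn}[\cite{R}]
Let $\rho>0$, $\sigma\ge0$ and $\beta:E\to[0,\infty)$. An injection pattern, or \dft{adversary}, is \dft{locally $(\rho,\sigma,\beta)$-bounded} if for all $S$, $T$ and $e$,
\begin{equation}\label{eq:lba}
N_S^T(e)\le\rho\abs T+\sigma+\sum_{f\in S}\beta(f).
\end{equation}
\end{dfn}

When $\beta$ is the constant $B$, we write $(\rho,\sigma,B)$ and take $B$ and $\sigma$ to be integers. An adversary has \dft{fan-out} at most $d$ if each buffer is the source of at most $d$ distinct routes. The fan-out does not limit the number of routes that pass through a buffer. An adversary is \dft{oblivious} if it does not depend on the protocol's random choices.

An \dft{information gathering network} is a tree directed toward a sink, which is the destination of every packet. Subtrees that enter the sink by different edges do not interact and can be treated separately. We therefore assume that a single edge $e_0$, the \dft{root}, enters the sink. Every route then contains $e_0$.

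The \dft{parent} $\pi(e)$ of a buffer $e$ is the next buffer toward the sink. Children, siblings and depth are defined accordingly. We regard $\pi(e_0)$ as a dummy outside $E$ whose load is always $0$.

\section{OED Upper Bound}

In this section $G$ is an information gathering network. We use the tree form of OED, in which siblings compete by load.

\begin{dfn}[cf.~\cite{DLNO,PR}]
In round $t$, the \dft{OED rule} selects one buffer of maximum load among the children of each parent, breaking ties arbitrarily. A selected buffer $e$ forwards if $L^t(e)>L^t(\pi(e))$, or if these two loads are equal and odd. No other buffer forwards.
\end{dfn}

\begin{thm}\label{thm:oed}
Consider an information gathering network with $n$ buffers and a locally $(\rho,\sigma,\beta)$-bounded adversary with $\rho\le1$. Let $\beta_1\ge\dots\ge\beta_n$ be the values of $\beta$. Under OED,
\[
\sup_{t,e}L^t(e)\le\sigma+1+\sum_{j=1}^n\frac{\beta_j+3}{j}.
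\]
In particular, if $\beta\le B$ then the buffer space is at most $\sigma+1+(B+3)H_n$.
\end{thm}

We first bound the number of packets above an even height $h\ge0$. Three properties of a forwarding step from a configuration $L$ follow directly from the rule.
\begin{enumerate}
\item[(F1)] Each buffer sends at most one packet and receives at most one.
\item[(F2)] If $e$ forwards and $L(\pi(e))\ge h$, then $L(e)>h$.
\item[(F3)] If $L(g)\le h+1$ and some child of $g$ has load greater than $h$, then a child of $g$ with load greater than $h$ forwards.
\end{enumerate}

\begin{dfn}
A set $S\subseteq E$ is \dft{closed} in a configuration $L$ if the following hold for each $e\in S$:
\begin{enumerate}
\item[(C1)] $L(e)\ge h$;
\item[(C2)] every child or sibling of $e$ with load at least $h$ is in $S$;
\item[(C3)] if $L(\pi(e))>h$, then $\pi(e)\in S$.
\end{enumerate}
The \dft{surplus} of $S$ is $\Phi(S,L)=\sum_{e\in S}(L(e)-h-1)$.
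\end{dfn}

We will follow a closed set backward in time. The next two lemmas show that it never needs to grow, so a single application of~\eqref{eq:lba} covers its whole history.

\begin{lem}\label{lem:inject}
Suppose an injection step turns $L$ into $L'$, and $S'$ is closed in $L'$. If the step injects $N$ packets into $S'$, then some $S\subseteq S'$ is closed in $L$ and satisfies $\Phi(S',L')\le\Phi(S,L)+N$.
\end{lem}
\begin{proof}
Take $S=\set{e\in S':L(e)\ge h}$. Since $L\le L'$, this set is closed in $L$. The buffers in $S'\setminus S$ contribute negative terms to $\Phi(S',L)$. Hence $\Phi(S',L')=\Phi(S',L)+N\le\Phi(S,L)+N$.
\end{proof}

\begin{lem}\label{lem:forward}
Suppose an OED forwarding step turns $L$ into $L'$, and $S'$ is closed in $L'$ with $\Phi(S',L')>0$. Then some $S\subseteq S'$ is closed in $L$ and satisfies $\Phi(S',L')\le\Phi(S,L)-1$.
\end{lem}
\begin{proof}
Let $K=\set{e\in S':L(e)>h}$. Build $S$ from $K$ by repeatedly adding any child or sibling of a member whose load in $L$ is at least $h$. Then $S$ satisfies (C1) and (C2) in $L$. By induction on the construction,
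\begin{equation}\label{eq:parent}
\text{each $e\in S$ has $\pi(e)\in S$, or has $\pi(e)=\pi(f)$ for some $f\in K$.}
\end{equation}

We first show that $S\subseteq S'$. A member of $S$ with load exactly $h$ does not forward. In the first case of~\eqref{eq:parent} this is (F2), and in the second case it is not selected. So $L'\ge h$ on $S$. Applying (C2) for $S'$ along the construction gives $S\subseteq S'$. In particular, $K$ contains every member of $S$ whose load in $L$ exceeds $h$.

Next we check (C3). By~\eqref{eq:parent}, it suffices to consider $g=\pi(f)$ with $f\in K$ and $L(g)>h$. We have $L'(g)>h$, by (F1) if $L(g)\ge h+2$, and by (F1) and (F3) if $L(g)=h+1$. Thus $g\in S'$ by (C3) for $S'$, and so $g\in K$. Hence $S$ is closed in $L$.

It remains to compare the surpluses. We claim that each $e\in S'$ satisfies
\[
L'(e)-h\le\max\set{L(e)-h,0}-\mathbf 1[e\in K\text{ and $e$ forwards}]+\mathbf 1[e\text{ receives from }K].
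\]
If $L(e)<h$, this follows from (F1). If $L(e)\ge h$ and $e$ receives a packet, then the sender has load greater than $h$ by (F2). Its load in $L'$ is at least $h$, so it lies in $S'$ by (C2), and hence in $K$. This proves the claim. Let $z$ be the number of packets sent from $K$ to outside $S'$. Summing the claim over $S'$ gives
\begin{equation}\label{eq:sum}
\sum_{e\in S'}(L'(e)-h)\le\sum_{e\in S}(L(e)-h)-z .
\end{equation}

The left side is positive, so $K\neq\emptyset$. Let $f\in K$ have minimum depth, and put $g=\pi(f)$. The construction of $S$ never decreases depth, so $g\notin S$, and then $L(g)\le h$ by (C3). By (F3), a child of $g$ with load greater than $h$ forwards. This child is $f$ or a sibling of $f$, so it lies in $K$. Therefore either $z\ge1$ or $g\in S'\setminus S$. In both cases $z+\abs{S'}-\abs S\ge1$. Subtracting $\abs{S'}$ from both sides of~\eqref{eq:sum} completes the proof.
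\end{proof}

The next corollary is a counterpart, for whole level sets, of the plateau bounds in~\cite{PR,R}.

\begin{cor}\label{cor:level}
Let $h\ge0$ be even and let $U=\set{e:L^t(e)\ge h}$. Then
\[
\sum_{e\in U}(L^t(e)-h)\le\sigma+1+\sum_{e\in U}(\beta(e)+1).
\]
\end{cor}
\begin{proof}
The set $U$ is closed in $L^t$. Undo the injection step of round $t$ using Lemma~\ref{lem:inject}. As long as the surplus is positive, undo one more round using Lemma~\ref{lem:forward} and then Lemma~\ref{lem:inject}. No set has positive surplus in the empty network, so the process stops at the beginning of some round $s\ge1$. All the sets that occur are subsets of $U$, and $t-s$ forwarding steps have been undone. By~\eqref{eq:lba},
\[
\Phi(U,L^t)\le N_U^{[s,t]}(e_0)-(t-s)\le1+\sigma+\sum_{e\in U}\beta(e).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oed}]
Fix a round and let $x_1\ge\dots\ge x_n$ be the loads. Write
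\[
\mu_m=\frac1m\sum_{i\le m}x_i,\qquad b_m=\sigma+1+\sum_{j\le m}(\beta_j+3).
\]
For $m<n$, apply Corollary~\ref{cor:level} with $h$ the least even integer greater than $x_{m+1}$. Then $\abs U\le m$ and $h\le x_{m+1}+2$, so
\[
m(m+1)(\mu_m-\mu_{m+1})=\sum_{i\le m}(x_i-x_{m+1})\le2m+\sum_{i\le m}\max\set{x_i-h,0}\le b_m .
\]
Taking $h=0$ gives $\mu_n\le b_n/n$. Consequently
\[
x_1=\mu_1\le\sum_{m=1}^{n-1}\frac{b_m}{m(m+1)}+\frac{b_n}{n}=\sigma+1+\sum_{j=1}^n\frac{\beta_j+3}{j},
\]
where the last step uses $\sum_{m=j}^{n-1}\frac1{m(m+1)}+\frac1n=\frac1j$.
\end{proof}

\section{Upper Bound for Arbitrary Networks}

In this section the network and the routes are arbitrary.

\begin{thm}\label{thm:general}
Fix $0<\eps<1$ and an integer $\gamma\ge1$. Let $G$ be any network with $n\ge2$ buffers. Let $1\le d\le n$, $1\le k\le\lceil\log_2n\rceil$ and $B,\sigma\ge0$ be integers, and let $\rho\le(1-\eps)/k$. There is a bound
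\[
W=O\big((kB+\log n)\,d\,(n/d)^{1/k}+\sigma\big),
\]
with a constant depending only on $\eps$ and $\gamma$, such that the following hold against locally $(\rho,\sigma,B)$-bounded adversaries of fan-out at most $d$.
\begin{enumerate}
\item[(a)] A centralized deterministic online protocol delivers every packet and has buffer space at most $W$.
\item[(b)] There is a randomized online protocol in which each source fixes the schedule of a new packet using only its own injection history. Against an oblivious adversary, with probability at least $1-n^{-\gamma}$, all loads in the first $n^\gamma$ rounds are at most $W$.
\end{enumerate}
If $B=0$, both statements hold with $d=1$ for adversaries of arbitrary fan-out.
\end{thm}

A random delay spreads out the traffic at an edge, provided that its range exceeds the time needed to reach the edge. A source cannot store all its packets for that long. However, a packet that is $R$ hops along its route has passed $R$ buffers, and it could have waited at any of them. We therefore give a packet up to $k$ stops, with longer stops placed at random in longer prefixes of its route. Each of the $k$ scales uses about a $\rho$ fraction of the bandwidth.

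Local bursts are handled at the sources. A packet whose route has been quiet starts with a long stop, which its source can afford. Only busy routes start with short stops, and~\eqref{eq:lba} limits the number of sources with a busy route through a given edge.

\subsection{The Protocol}

Set
\begin{gather*}
M=\max\set{2,\lceil(n/d)^{1/k}\rceil},\qquad a=\lceil14/\eps\rceil,\qquad\eta=\eps/4,\qquad Q=(3aM+1)B,\\
R_j=dM^j,\qquad D_j=aR_j\qquad(1\le j\le k),\\
\lambda=\big\lceil B+\sigma/R_1+2\gamma\eta^{-2}\ln(8nD_k)\big\rceil .
\end{gather*}
Since $2\le M\le2(n/d)^{1/k}$ and $2^k\le2n$, we have
\begin{equation}\label{eq:params}
n\le R_k\le2n^2,\qquad\sum_{j=1}^k\frac{\sigma}{R_j}\le2\lambda,\qquad Bn\le\lambda R_k .
\end{equation}
Group the rounds into consecutive \dft{frames} of $\lambda$ rounds. Order the packets by injection time, breaking ties in a fixed way. Let $s(p)$ be the frame in which packet $p$ is injected.

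\begin{dfn}
For $2\le j\le k$, consider the packets that have the same route as $p$, are injected in frame $s(p)-D_j+1$ or later, and precede or equal $p$. We call $p$ \dft{$j$-quiet} if there are at most $Q$ of them. The \dft{class} $c(p)$ is the largest $j$ such that $p$ is $j$-quiet, or $1$ if there is no such $j$.
\end{dfn}

Classes depend only on the injection pattern, and the source of $p$ can compute $c(p)$.

Each packet receives a \dft{seed} $(u,v)\in[D_k]\times[R_k]$, where $[m]=\set{1,\dots,m}$. Put
\[
u_j=\lceil u/M^{k-j}\rceil,\qquad v_j=\lceil v/M^{k-j}\rceil .
\]
Then $u_1\le\dots\le u_k$. If the seed is uniform, then $u_j$ is uniform on $[D_j]$ and $v_j$ is uniform on $[R_j]$. For $i\ge0$, the \dft{level} of $p$ at hop $i$ is
\[
\ell_p(i)=\max\big(\set{c(p)}\cup\set{j+1:1\le j<k,\ v_j\le i}\big).
\]
Thus $\ell_p(0)=c(p)$, and $\ell_p$ is nondecreasing. The packet is \dft{due} to cross the $i$th edge of its route in frame
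\begin{equation}\label{eq:schedule}
\theta_p(i)=s(p)+i+u_{\ell_p(i)} .
\end{equation}
These frames satisfy $s(p)<\theta_p(1)<\theta_p(2)<\cdots$.

In each round, a buffer forwards a packet whose due frame has begun, if it holds one, taking the earliest due frame first. Suppose that no edge has more than $\lambda$ packets due in any frame up to $t$. Then, by induction on frames, every crossing due in these frames happens in its due frame.

We say that $p$ is \dft{promoted} at its $i$th edge if $\ell_p(i)>\ell_p(i-1)$. Two facts follow from the definition of levels. For $j=k$, the first uses $i\le n\le R_k$.
\begin{enumerate}
\item[(P1)] If $\ell_p(i)=j$, then $c(p)\le j$ and $i\le R_j$.
\item[(P2)] If $p$ is promoted to level $j+1$ at its $i$th edge, then $c(p)\le j$ and $i=v_j\le R_j$.
\end{enumerate}
The two protocols of Theorem~\ref{thm:general} differ only in how they choose the seeds.

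\subsection{Analysis}

We first show that local bursts add little to the traffic of the low classes.

\begin{lem}\label{lem:count}
Fix an edge $e$ and $f$ consecutive frames. Let $N_j$ count the packets of class at most $j$ that are injected in these frames and have $e$ on their route. Then $N_k\le\rho\lambda f+\sigma+Bn$. If $j<k$ and $f\le2D_{j+1}$, then
\[
N_j\le\rho\lambda(f+R_j)+2\sigma .
\]
\end{lem}
\begin{proof}
The bound on $N_k$ is~\eqref{eq:lba} with $S=E$. For $j<k$, let $S$ be the set of sources of the packets counted by $N_j$. None of these packets is $(j+1)$-quiet. Extend the $f$ frames backward by $D_{j+1}$ frames. During the extended interval, every source in $S$ receives more than $Q$ packets that have $e$ on their route. By~\eqref{eq:lba},
\[
Q\abs S\le3\rho\lambda D_{j+1}+\sigma+B\abs S .
\]
Since $Q-B=3aMB$ and $D_{j+1}=aMR_j$, this gives $B\abs S\le\rho\lambda R_j+\sigma$. A second application of~\eqref{eq:lba} gives $N_j\le\rho\lambda f+\sigma+B\abs S$, and the lemma follows.
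\end{proof}

For each edge $e$ and frame $t$ we define two \dft{counters}.
\begin{itemize}
\item $Y(e,t)$ counts the packets due at $e$ in frame $t$.
\item $Z(e,t)$ counts the packets that are promoted at $e$, injected in frame $t$ or earlier, and due at $e$ in frame $t$ or later.
\end{itemize}
A counter $X$ is a sum $\sum_pX_p$ of indicators. For a fixed injection pattern, $X_p$ depends only on the seed of $p$. Let $\bar X_p$ be its mean under a uniform seed, and let $\bar X=\sum_p\bar X_p$.

\begin{lem}\label{lem:means}
For all $e$ and $t$, we have $\bar Y(e,t)\le(1-\eps/2)\lambda$ and $\bar Z(e,t)\le3aM\lambda$.
\end{lem}
\begin{proof}
Suppose $p$ is due at $e$ in frame $t$ and has level $j$ there. By (P1) and~\eqref{eq:schedule}, $p$ has class at most $j$ and was injected in one of the $D_j+R_j$ frames before $t$. For any given such packet, \eqref{eq:schedule} prescribes the value of $u_j$, so the event has probability at most $1/D_j$. Lemma~\ref{lem:count} and~\eqref{eq:params} give
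\begin{align*}
\bar Y(e,t)&\le\sum_{j=1}^k\frac{\rho\lambda(D_j+2R_j)+2\sigma}{D_j}+\frac{Bn}{D_k}\\
&\le k\rho\lambda\Big(1+\frac2a\Big)+\frac{4\lambda}a+\frac\lambda a
\le\Big(1-\eps+\frac7a\Big)\lambda\le\Big(1-\frac\eps2\Big)\lambda .
\end{align*}

Now suppose $p$ is counted by $Z(e,t)$ and is promoted to level $j+1$ at $e$. By (P2), $p$ has class at most $j$ and $0\le t-s(p)\le R_j+D_{j+1}<2D_{j+1}$. For any given such packet, (P2) prescribes the value of $v_j$, so the event has probability at most $1/R_j$. Therefore
\[
\bar Z(e,t)\le\sum_{j=1}^{k-1}\frac{\rho\lambda(2D_{j+1}+R_j)+2\sigma}{R_j}\le(2aM+1)\lambda+4\lambda\le3aM\lambda.\qedhere
\]
\end{proof}

Call a counter $X$ \dft{good} if $X\le(1+\eta)\bar X+\eta\lambda$.

\begin{lem}\label{lem:load}
Suppose all counters of frames $1,\dots,t+1$ are good. Then every crossing due in these frames happens in its due frame, and every load during frame $t$ is $O((kB+\log n)\,dM+\sigma)$.
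\end{lem}
\begin{proof}
By Lemma~\ref{lem:means}, good counters satisfy
\[
Y\le\big((1+\tfrac\eps4)(1-\tfrac\eps2)+\tfrac\eps4\big)\lambda\le\lambda,\qquad Z\le4aM\lambda .
\]
The first bound gives the first assertion. Now fix $e$, and divide the packets that occupy $e$ during frame $t$ into four groups.

\emph{Packets promoted at $e$.} These are counted by $Z(e,t)$, so there are at most $4aM\lambda$ of them.

\emph{Other packets whose source is not $e$.} Such a packet crosses $e$ one frame after it crosses the preceding edge. It is therefore due at $e$ in frame $t$ or $t+1$, so there are at most $2\lambda$ of them.

\emph{Other packets with source $e$ and class $1$.} These have $0\le t-s(p)\le D_1+1$. By~\eqref{eq:lba} with $S=\set e$, there are at most $\lambda(D_1+2)+\sigma+B$ of them.

\emph{Other packets with source $e$ and class $j\ge2$.} These have $0\le t-s(p)\le D_j+1<2D_j$. In any $D_j$ consecutive frames, at most $Q$ packets of class $j$ are injected with a given route, since the last of them is $j$-quiet. Summing over classes and routes gives at most $2kdQ$ packets.

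The total is $O(\lambda dM+kBdM+\sigma)$. By~\eqref{eq:params} we have $\ln(8nD_k)=O(\log n)$, so $\lambda dM=O((B+\log n)dM+\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemma~\ref{lem:load}, it suffices to choose the seeds so that the counters are good. Since $\exp(\eta)-1\le\eta(1+\eta)$, a uniform seed for $p$ satisfies
\begin{equation}\label{eq:mgf}
\Ex\exp\big(\eta(X_p-(1+\eta)\bar X_p)\big)\le1
\end{equation}
for every counter $X$.

For (b), each source draws independent uniform seeds and writes $s(p)$, $c(p)$ and the seed into the packet. By~\eqref{eq:mgf} and Markov's inequality, a counter fails to be good with probability at most $\exp(-\eta^2\lambda)\le(8n^2)^{-2\gamma}$. The first $n^\gamma+1$ frames have at most $4n^{\gamma+1}$ counters, so a union bound proves (b).

For (a), we use pessimistic estimators~\cite{Rag}, restarted periodically. Group the frames into \emph{epochs} of $2D_k$ frames. Since $\theta_p(i)\le s(p)+2D_k$, a packet contributes only to counters of its own epoch and the next. Fix an epoch, and let $\mathcal X$ be the set of these $8nD_k$ counters. The protocol maintains
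\[
\Psi=\sum_{X\in\mathcal X}\exp\Big(\eta\sum_p\big(X_p-(1+\eta)\bar X_p\big)\Big),
\]
where $p$ ranges over the packets of this epoch that already have seeds. Initially $\Psi=8nD_k$.

When a packet $p$ arrives, its frame, route and class determine all the values $\bar X_p$. By~\eqref{eq:mgf}, some seed for $p$ does not increase $\Psi$, and the protocol picks such a seed. Hence, for every counter $X$, the packets of one epoch contribute at most $\eta^{-1}\ln(8nD_k)$ to $X-(1+\eta)\bar X$. At most two epochs contribute to $X$, so
\[
X-(1+\eta)\bar X\le2\eta^{-1}\ln(8nD_k)\le\eta\lambda .
\]
All counters are therefore good, for all time. In particular, every packet is delivered on schedule.

Finally, the fan-out was used only for the last group in Lemma~\ref{lem:load}. If $B=0$, then $Q=0$ and every packet has class $1$, so that group is empty.
\end{proof}

\subsection{Consequences}

Take $k=\lceil\log_2n\rceil$ and $\eps=1/2$, so that $(n/d)^{1/k}\le2$. This gives the following extension of the main theorem of~\cite{R}.

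\begin{cor}\label{cor:log}
Let $B\ge1$, $d\le n$ and $\rho\le1/(2\lceil\log_2n\rceil)$. On every network with $n\ge2$ buffers, space $O(dB\log n+\sigma)$ suffices against locally $(\rho,\sigma,B)$-bounded adversaries of fan-out at most $d$, in the sense of Theorem~\ref{thm:general}(a) and~(b).
\end{cor}

The case $B=0$ gives a bound for the classical model.

\begin{cor}
Fix $0<\eps<1$, and let $1\le k\le\lceil\log_2n\rceil$ and $\rho\le(1-\eps)/k$. On every network with $n\ge2$ buffers, space $O(n^{1/k}\log n+\sigma)$ suffices against all $(\rho,\sigma)$-bounded adversaries, in the same sense.
\end{cor}

\section{Lower Bounds on Buffer Size}

We now give lower bounds corresponding to Theorems~\ref{thm:oed} and~\ref{thm:general}.

\subsection{Information Gathering Networks}

A \dft{star} is an information gathering network in which all buffers other than the root are children of the root. We call these buffers leaves.

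\begin{thm}\label{thm:gather-lb}
Let $n\ge3$, $B\ge1$ and $\sigma\ge0$ be integers. On each of the following networks there is a random, oblivious, locally $(1,\sigma,B)$-bounded adversary against which every online protocol has expected buffer space at least
\begin{enumerate}
\item[(a)] $\sigma+B(1+\frac12\lfloor\log_2n\rfloor)$, on the single-destination path with $n$ buffers;
\item[(b)] $\sigma+B(\ln n-\ln\ln n-1)$, on the star with $n$ buffers.
\end{enumerate}
The protocol may be centralized and randomized.
\end{thm}
\begin{proof}
Both adversaries choose sets $S_0,\dots,S_m$ of buffers. In round $t_i$ they inject $B$ packets into each buffer of $S_i$, where $t_0=1$ and $t_i=t_{i-1}+B\abs{S_i}$. In round $t_m$ they add $\sigma$ extra packets to one buffer.

Such a pattern satisfies~\eqref{eq:lba}. Indeed, the first injection round in $T$ puts at most $B\abs S$ ordinary packets into $S$. Each later round $t_i$ injects $t_i-t_{i-1}$ ordinary packets, and these numbers sum to at most $\abs T$. In the calculations below we omit the extra packets until the end.

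(a) Let $m=\lfloor\log_2n\rfloor$, and let $S_0$ be an interval of $2^m$ buffers. Let $S_i$ be the left or right half of $S_{i-1}$, chosen at random. At most one packet leaves an interval in each round. Between the injections at $t_{i-1}$ and $t_i$, the average load of $S_{i-1}$ therefore falls by at most $B/2$. Passing to a random half preserves the average in expectation, and the injection then raises it by $B$. So the single buffer of $S_m$ has expected load at least $B+mB/2$. The extra packets go to this buffer.

(b) Let $S_0$ be the set of all $n-1$ leaves. Obtain $S_i$ from $S_{i-1}$ by deleting a uniformly random leaf, and stop when $r=\lfloor\ln n\rfloor$ leaves remain. When $j$ leaves remain, let $P_j$ be the expected total load of these leaves and the root, just after the injection. Then $P_{n-1}=B(n-1)$.

The total load of the remaining leaves and the root falls by at most one in each round. Deleting one of $j$ leaves at random retains at least a $1-1/j$ fraction of it in expectation. Hence
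\[
P_{j-1}\ge\frac{j-1}j\big(P_j-B(j-1)\big)+B(j-1),
\qquad\text{that is,}\qquad
\frac{P_{j-1}}{j-1}\ge\frac{P_j}j+\frac Bj .
\]
It follows that $P_r/r\ge B(1+H_{n-1}-H_r)\ge B\ln(n/r)$. Choose one of the last $r$ leaves and the root uniformly at random. Its expected load is at least
\[
\frac r{r+1}\,B\ln\frac nr\ge B\Big(\ln\frac nr-\frac{\ln n}{r+1}\Big)\ge B(\ln n-\ln\ln n-1).
\]
The extra packets go to the chosen buffer.
\end{proof}

\subsection{Arbitrary Networks}

Condition~\eqref{eq:lba} lets the adversary average its bursts over time separately for each edge. A packet that must cross several edges, with little storage between them, needs them all to be free at about the same time. Our construction exploits this difference at $k$ nested scales.

\begin{thm}\label{thm:general-lb}
Let $k,d,B\ge1$ and $q\ge2$ be integers, and let $M\ge2q$ be a multiple of $q$. Suppose that $0<\rho\le1$ and
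\[
\delta=\rho\big(1+k(1-1/q)\big)-1>0 .
\]
There is an acyclic network with at most $2qdM^k$ buffers, and a locally $(\rho,0,B)$-bounded adversary of fan-out at most $d$, for which every schedule, online or offline, has buffer space
\[
W\ge\frac{\delta}{3(k+1)q\rho}\,BdM .
\]
\end{thm}

\paragraph{The network.}
Take $d$ disjoint directed paths, called \dft{lines}, each with edges at positions $1,\dots,q^k$. For $0\le j\le k$, split the positions into consecutive \dft{$j$-blocks} of size $q^j$.

For each $j$-block $I$ with $j\ge1$, add a hub vertex and $n_j=(q-1)dM^j$ \dft{feeder} edges, which lead from new vertices into the hub. For each line, add a \dft{connector} edge from the hub to the tail of that line's first edge in $I$. The number of edges is
\[
dq^k+\sum_{j=1}^kq^{k-j}(n_j+d)\le qd\sum_{j=0}^kq^{k-j}M^j\le2qdM^k .
\]

A packet \emph{of block $I$ and line $c$} crosses a feeder of $I$, the connector from $I$ to line $c$, and then the edges of line $c$ in $I$. If $I$ is a $0$-block, the route consists only of the one line edge. The fan-out is at most $d$.

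\paragraph{The adversary.}
We use continuous time to describe the injections. A packet injected at a time in $[t-1,t)$ belongs to round $t$. The forwarding step of round $t$ occurs at time $t$, before any other event at that instant. A schedule with buffer space $W$ then has at most $W$ packets in each buffer at every instant.

Let $\tau_j=dM^{j+1}$, so that $n_j=(q-1)\tau_{j-1}$. The adversary runs for $\tau_k$ \dft{slots}, each of length $B/\rho$. Its total duration is $\Lambda=B\tau_k/\rho$. For $0\le j\le k$, split the slots into consecutive \dft{$j$-periods} of $\tau_j$ slots.

One $j$-block is \dft{active} in each $j$-period. The unique $k$-block is always active. Suppose $I$ is active in a $j$-period with $j\ge1$. That period consists of $M$ periods of level $j-1$, and the $q$ sub-blocks of $I$ are active in them in a fixed cyclic order, starting with the first. The $j$-period thus consists of $M/q$ identical \dft{cycles} of $I$, each with $q\tau_{j-1}\ge d$ slots.

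There are two kinds of injections.
\begin{itemize}
\item At the start of every slot, each line receives $B$ packets of the active $0$-block.
\item Let $I$ be a block of level at least $1$, and let $c\in[d]$. At the start of the $c$th slot of each cycle of $I$, every feeder of $I$ receives $B$ packets of block $I$ and line $c$.
\end{itemize}
The packets of one block and one line that are injected at the same instant form a \dft{burst}.

\begin{lem}\label{lem:legal}
This adversary is locally $(\rho,0,B)$-bounded.
\end{lem}
\begin{proof}
Fix $S$, $T$ and $e$. The rounds of $T$ correspond to a time interval of length $\abs T$. Let $w$ be the number of whole slots in this interval. Since $Bw\le\rho\abs T$, it suffices to show that $N_S^T(e)\le Bw+B\abs S$.

A feeder is used only by packets injected into it, at most $B$ at the start of each slot. At most $w+1$ slots start in the interval, so the bound holds for feeders. All packets that use a connector also use the line edge that follows it. It remains to treat an edge $e$ of some line $c$.

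Let $I_0\subset\dots\subset I_k$ be the blocks containing the position of $e$. Say that a slot has \emph{type} $j$ if $I_j$ is the smallest of these blocks that is active in it. Let $w_j$ count the whole slots of type $j$ in the interval, so that $\sum_jw_j=w$.

Consider two consecutive bursts of block $I_j$ and line $c$. If $j=0$, one slot of type $0$ lies between them, and a burst has $B$ packets. If $j\ge1$, the slots between them in which $I_j$ is active cover each position of a cycle exactly once. So $(q-1)\tau_{j-1}=n_j$ of these slots have type $j$, and a burst has $Bn_j$ packets. In either case, the bursts of $I_j$ and line $c$ in the interval, apart from the first, contain at most $Bw_j$ packets in total.

The first burst puts $B$ packets into each of its sources. The sources for different $j$ are disjoint, so the first bursts together put at most $B\abs S$ packets into $S$.
\end{proof}

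\begin{proof}[Proof of Theorem~\ref{thm:general-lb}]
By Lemma~\ref{lem:legal}, it remains to bound $W$. The number of injected packets is
\[
d\Big(B\tau_k+\sum_{j=1}^k\frac{\tau_k}{q\tau_{j-1}}Bn_j\Big)=dB\tau_k\big(1+k(1-1/q)\big)=(1+\delta)d\Lambda .
\]
The \emph{active edge} of a line is its edge in the active $0$-block. Call a packet of a $j$-block \emph{pending} from its injection until the first of the following events:
\begin{enumerate}
\item[(i)] it crosses the active edge of its line;
\item[(ii)] the $j$-period in which it was injected ends;
\item[(iii)] the active edge of its line changes to an edge that it has already crossed.
\end{enumerate}
While a packet is pending, the active edge lies on its route and it has not crossed that edge. In particular, it is still in the network. Every packet stops being pending by time $\Lambda$, and we count the three ways in which this happens.

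Event (i) happens to at most $d$ packets in each forwarding step, and so to at most $d\Lambda$ packets.

When a $j$-period ends, the packets subject to (ii) lie in the feeders, connectors and line edges of its block. There are at most $(q+1)dM^j$ such buffers, and there are $M^{k-j}$ periods of level $j$. Summing over $j$, event (ii) happens to at most $(k+1)(q+1)dM^kW$ packets.

When the active edge changes, let $j<k$ be the largest level of a period that ends at that instant. The old and new active positions lie in one $(j+1)$-block. A packet subject to (iii) has crossed the new active edge but not the old one, so it lies in a line edge of this block. There are $dq^{j+1}\le qdM^j$ such buffers, and each value of $j$ occurs at most $M^{k-j}$ times. So event (iii) happens to at most $kqdM^kW$ packets.

Together these bounds give $\delta d\Lambda\le3(k+1)qdM^kW$. Substituting $\Lambda=BdM^{k+1}/\rho$ proves the theorem.
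\end{proof}

\begin{cor}\label{cor:lb}
Let $B\ge1$. The following lower bounds hold for locally $(\rho,\sigma,B)$-bounded adversaries, even against offline schedules.
\begin{enumerate}
\item[(a)] Fix $0<\rho\le1$ and let $k=\lfloor1/\rho\rfloor$. For all sufficiently large $n$ and all $1\le d\le n$, some network with $n$ buffers requires $\Omega(Bd(n/d)^{1/k}+\sigma)$ space at fan-out at most $d$.
\item[(b)] Fix $2/3<\rho\le1$. There are arbitrarily large trees, directed toward the root, that require $\Omega(Bn)$ space with two destinations and fan-out $1$.
\item[(c)] For all $0<\rho\le1$ and all $n$, some network with $n$ buffers requires $\Omega(Bn^{\rho/5})$ space at fan-out $1$. Here the constant is absolute.
\end{enumerate}
\end{cor}
\begin{proof}
We pad networks with unused edges when necessary.

(a) Since $\rho(k+1)>1$, we can choose $q$, depending only on $\rho$, so that $\delta>0$. Let $n\ge(2q)^{k+1}$ and put $d'=\min\set{d,\lfloor n/(2q)^{k+1}\rfloor}=\Omega(d)$. Let $M$ be the largest multiple of $q$ with $2qd'M^k\le n$. Then $M\ge2q$ and $M=\Omega((n/d)^{1/k})$. Apply Theorem~\ref{thm:general-lb} with $d'$ in place of $d$. Injecting $\sigma$ further packets at once on an existing route also forces $W\ge\sigma$.

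(b) Take $k=d=1$ and $q=2$, so that $\delta=3\rho/2-1$. The network is a tree with $M+3$ edges, and every route ends at the head of one of the two line edges.

(c) Take $d=1$, $q=2$ and $k=\lceil4/\rho\rceil\le5/\rho$. Then $\delta\ge\rho k/4\ge\rho(k+1)/8$. Put $x=(n/4)^{1/k}\ge n^{\rho/5}/4$. If $x\ge4$, let $M$ be the largest even integer at most $x$. Theorem~\ref{thm:general-lb} gives $W\ge BM/48\ge Bx/96$. If $x<4$, a single injection of $B$ packets gives $W\ge B>Bx/4$.
\end{proof}

When $1/\rho$ is not an integer, we have $\rho k<1$ in part (a), so Theorem~\ref{thm:general} applies with $\eps=1-\rho k$. Its bound exceeds that of part (a) by a factor of $O(1+(\log n)/B)$, which is constant for $B\ge\log n$. Part (c) shows that space $O(B\log n+\sigma)$ is achievable on all networks only if $\rho=O(\log\log n/\log n)$. For constant fan-out, the rate in Corollary~\ref{cor:log} is therefore optimal up to a factor of $O(\log\log n)$.

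\end{document}
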